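# One Flat Layer Suffices: Optimal Adversarial Robustness Guarantees from Relative Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walter et al. (2024) bound the loss increase under an adversarial perturbation in terms of the relative sharpness $\kappa$ of the last layer and the Lipschitz constant of the remaining network. This constant is hard to compute, and their bound is now known to fail at minima of the training loss. We show that under weight decay no Lipschitz assumption is needed, because the flatness of one layer controls all layers. At every local minimum of a ReLU network of depth $D\ge3$ with weight decay $\lambda$, a perturbation of size $\delta$ raises the cross-entropy by at most $\sqrt2\,\big(\tfrac{D\kappa}{(D-2)\lambda}\big)^{D/2}\delta$. This holds at every input and is independent of width, input dimension, sample size and number of classes. The exponent and the constant are optimal, even at global minima. For shallower networks and for critical points the optimal bound is $\sqrt2\,(\sqrt\kappa/\lambda)^{D/2}\delta$. Finally, without weight decay and under the original hypotheses, we determine the best possible robustness radius for large samples, including its leading constant.

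## 1 Introduction

Small perturbations of the input can change the prediction of an accurate neural network (Szegedy et al., 2014). In experiments, networks at flat minima often resist such perturbations better (Wu et al., 2020; Stutz et al., 2021). Flatness, however, is a local property in parameter space, and it is not obvious what it can guarantee in input space.

Walter et al. (2024) proposed a quantitative link. They consider $k$ logits $\mathbf w\phi(x)$, where the feature extractor $\phi$ is $L$-Lipschitz, has $m$ outputs and satisfies $\|\phi(x)\|\ge r$. Their main result states that at a minimum with relative sharpness $\kappa$, a perturbation of size $\delta$ raises the loss by at most
$$
\frac{\delta^2}{2r^2}L^2\kappa+\frac{\delta^3}{24r^3}kmL^6 . \tag{1}
$$
From this they derive a robustness radius for all training examples.

There are two obstacles to using (1). First, it requires $L$, whose computation is NP-hard (Virmaux & Scaman, 2018). Walter et al. name this as a limitation, and ask whether the last layer can be used to influence the robustness of earlier ones. Second, Opazo (2026) showed that (1) is false at minima of the training loss, where the gradients of individual examples do not vanish. The corrected certificate of that paper still requires $L$ and no longer involves flatness. This leaves open which radius flatness does guarantee.

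In this paper, we answer that question. The table lists the radii within which we guarantee, at every input, a loss increase of at most $\epsilon$. Here $D$ is the depth, $\lambda$ the weight decay and $n$ the sample size.

| Hypothesis | Radius | Optimal as |
|---|---|---|
| local minimum, $\lambda>0$, $D\ge3$ | $\frac{\epsilon}{\sqrt2}\big(\frac{(D-2)\lambda}{D\kappa}\big)^{D/2}$ | $\kappa\to0$ |
| local minimum or critical point, $\lambda>0$, $D\ge 1$ | $\frac{\epsilon}{\sqrt2}\big(\frac{\lambda}{\sqrt\kappa}\big)^{D/2}$ | $\kappa\to0$ |
| minimum in $\mathbf w$, $\lambda=0$, given $L$ and $r$ | $(1+o(1))\frac{\epsilon r}{L}\sqrt{\frac{2\ln\ln(nk)}{n\kappa\ln(nk)}}$ | $n\to\infty$, $k=2$ |

We make three contributions.

1. We prove a robustness guarantee from last-layer flatness that is free of $L$, $r$, $k$ and $m$, and holds for all inputs and all perturbation sizes (Theorem 3).
2. We show that it is optimal, including its constant, and that the optimal bound changes form between depths two and three (Theorem 5).
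3. We find the optimal radius under the hypotheses of Walter et al. themselves (Theorem 6).

## 2 Related Work

**Flatness and Adversarial Robustness.** Relative flatness is due to Petzka et al. (2021). Walter et al. (2026) retain the bound (1) and argue that flatness yields local but not global robustness. Besides refuting (1), Opazo (2026) proves the replacement $\|\nabla_\phi\ell\|L\delta+d_{\mathbf w}^2L^2\delta^2/8$, where $d_{\mathbf w}$ is the largest distance between two rows of $\mathbf w$. These papers and Walter et al. (2024) are the closest to ours, and all three treat $L$ as a separate input. Other links between flatness and smoothness concern input gradients at the training points (Ma & Ying, 2021) or shallow univariate networks (Mulayoff et al., 2021).

**Lipschitz Certificates.** Bounding the Lipschitz constant by a product of layer norms goes back to Szegedy et al. (2014). Dividing the margin by a Lipschitz constant is a standard certificate (Hein & Andriushchenko, 2017; Tsuzuku et al., 2018). We use both. Our addition is that the sharpness of one layer bounds the whole product.

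**Weight Decay in Homogeneous Networks.** By rescaling layers, weight decay acts as a penalty with exponent $2/D$ on the scale of the network (Neyshabur et al., 2015), and it balances the layers at local minima (Jacot, 2023). Ziyin et al. (2022) show for linear networks that the landscape changes qualitatively from depth three on. The idea of applying a second-order optimality condition to a concave power penalty comes from sparse regression, where Chen et al. (2010) use it to bound nonzero coefficients from below. We apply it along the scaling path of a network. Marion & Chizat (2024) give related lower bounds on the sharpness of deep linear networks.

## 3 Preliminaries

Vector norms are Euclidean. Let $S=((x_i,y_i))_{i\le n}$ be a training set with labels in $[k]$, $k\ge2$. Repeated examples are allowed. A network of depth $D$ computes
$$
\phi_0(x)=x,\qquad \phi_l(x)=\rho_l\big(W_l\phi_{l-1}(x)+b_l\big)\quad(1\le l<D),\qquad f(x)=\mathbf w\phi(x),
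$$
where $\phi=\phi_{D-1}$ and $\mathbf w=W_D$. Each $\rho_l$ is $1$-Lipschitz and satisfies $\rho_l(su)=s\rho_l(u)$ for $s>0$. Examples are ReLU, leaky ReLU and non-overlapping max-pooling. The hidden biases may be absent.

The loss is the cross-entropy $\ell(z,y)=-\ln\operatorname{softmax}(z)_y$. With $\theta$ denoting all parameters, the training objective is
$$
F(\theta)=R_S(\theta)+\frac\lambda2N,\qquad R_S(\theta)=\frac1n\sum_{i}\ell(f(x_i),y_i),\qquad N=\sum_{l=1}^D\|W_l\|_F^2 .
$$
Biases are not penalized. A *critical point* is a point at which $F$ is differentiable with zero gradient. At local minima we assume no differentiability.

We use the robustness notion of Walter et al. (2024) with locally constant labels.

**Definition.** The network is *$(\epsilon,\delta,S)$-robust* if $\ell(f(\xi),y)-\ell(f(x),y)\le\epsilon$ whenever $(x,y)\in S$ and $\|\xi-x\|\le\delta$. It is *$(\epsilon,\delta)$-robust* if this holds for every input $x$ and label $y$.

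The following standard facts reduce robustness to a bound on $N$. All proofs are in Appendix A.

**Lemma 1.** *The functions $\ell(\cdot,y)$ and $z\mapsto z_c-z_{c'}$ are $\sqrt2$-Lipschitz. The Lipschitz constant of $f$ is at most $\prod_l\|W_l\|_F\le(N/D)^{D/2}$.*

## 4 Relative Sharpness along the Scaling Path

Write $z_i=f(x_i)$, $\hat y_i=\operatorname{softmax}(z_i)$ and $P_i=\operatorname{diag}(\hat y_i)-\hat y_i\hat y_i^\top$. The Hessian of $R_S$ in $\mathbf w$ is $H=\frac1n\sum_iP_i\otimes\phi(x_i)\phi(x_i)^\top$. The *relative sharpness* is
$$
\kappa=\|\mathbf w\|_F^2\operatorname{Tr}H=\frac{\|\mathbf w\|_F^2}{n}\sum_i\big(1-\|\hat y_i\|^2\big)\|\phi(x_i)\|^2 . \tag{2}
$$
Walter et al. display the definition with an unsquared norm, but (2) is the quantity used in their derivation of (1).

We also use two smaller quantities,
$$
\kappa_{\rm ex}=\frac1n\sum_i\|\phi(x_i)\|^2\operatorname{Tr}(\mathbf w^\top P_i\mathbf w),\qquad \nu=\frac1n\sum_iz_i^\top P_iz_i=\langle\mathbf w,H\mathbf w\rangle .
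$$
The first is the unsimplified measure of Petzka et al. (2021). The second is a form of the squared Fisher–Rao norm (Liang et al., 2019).

For $s>0$, let $\theta_s$ have weights $sW_l$ and biases $s^lb_l$, and put $\psi(s)=F(\theta_s)$. By homogeneity, $\theta_s$ computes $s^Df$. Hence $\psi$ is smooth even where $F$ is not.

**Lemma 2.** *For every $\theta$ we have $\nu\le\kappa_{\rm ex}\le\kappa$, and*
$$
(D-2)\lambda N=D^2\nu+(D-1)\psi'(1)-\psi''(1), \tag{3}
$$
$$
\lambda N\le D\min\{\sqrt\kappa,\ln k\}+\psi'(1). \tag{4}
$$

To interpret (3), let $t=s^D$ be the scale of the logits. The penalty equals $\frac\lambda2Nt^{2/D}$. For $D\ge3$ it is concave in $t$, with curvature proportional to $\lambda N$. At a local minimum, the curvature $\nu$ of the loss must compensate for this. A flat minimum therefore cannot have large weights in any layer.

## 5 Bounding Adversarial Robustness without a Lipschitz Assumption

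We can now state the main result.

**Theorem 3.** *Let $\lambda>0$. For all inputs $x,\xi$ and all labels $y$,*
$$
|\ell(f(\xi),y)-\ell(f(x),y)|\le\Lambda\,\|\xi-x\|
$$
*in each of the following cases.*

*(a) $D\ge3$, $\theta$ is a local minimum of $F$, and*
$$
\Lambda=\Lambda_a(\kappa):=\sqrt2\left(\frac{D\kappa}{(D-2)\lambda}\right)^{D/2}\le7.4\left(\frac\kappa\lambda\right)^{D/2}.
$$
*Here $\kappa$ may be replaced by $\kappa_{\rm ex}$ or $\nu$.*

*(b) $D\ge1$, $\theta$ is a local minimum or a critical point of $F$, and*
$$
\Lambda=\Lambda_b(\kappa):=\sqrt2\left(\frac{\sqrt\kappa}{\lambda}\right)^{D/2}.
$$

The hypothesis can be met on every dataset, since for bias-free networks $F$ is continuous and coercive. For comparison, the part of (4) that ignores flatness gives only $\sqrt2(\ln k/\lambda)^{D/2}$.

The theorem extends directly in three ways.

- **Approximate minima.** By (3), part (a) holds at an arbitrary $\theta$ if $\kappa$ is replaced by $\kappa+((D-1)\psi'(1)-\psi''(1))/D^2$.
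- **Other layers.** Consider a bias-free ReLU network in which no preactivation vanishes on $S$. The logits on $S$ are then locally linear in each $W_l$. So the Hessian $H_l$ of $R_S$ in $W_l$ is positive semidefinite, and $\nu=\langle W_l,H_lW_l\rangle\le\|W_l\|_F^2\operatorname{Tr}H_l$. Part (a) thus holds with the relative sharpness of any single layer.
- **Frozen backbones.** If the $D$ layers are trained on top of an arbitrary $L$-Lipschitz map, applying the theorem to the outputs of that map gives the constant $L\Lambda$.

The loss bound yields a robustness radius. It also gives a precise form to the suggestion of Walter et al. (2024) that flatness provides robustness and generalization together.

**Corollary 4.** *In either case of Theorem 3, the following hold.*

*(i) The network is $(\epsilon,\epsilon/\Lambda)$-robust for every $\epsilon>0$. If the largest logit at $x$ exceeds all others by $\mu>0$, then the prediction is unchanged at distances less than $\mu/\Lambda$.*

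*(ii) Fix a bias-free architecture with element-wise activations, and draw $S$ i.i.d. from a distribution with $\|x\|\le1$. With probability at least $1-\alpha$, every network covered by Theorem 3 satisfies, for all $\delta\ge0$,*
$$
\mathbb E\sup_{\|\xi-x\|\le\delta}\ell(f(\xi),y)\le R_S(\theta)+\Lambda\delta+C(\Lambda+1)\frac{k\sqrt D+\sqrt{\ln(\ln(\Lambda+3)/\alpha)}}{\sqrt n},
$$
*where $C$ is an absolute constant.*

Theorem 3 uses optimality along only one curve in parameter space. One might therefore expect a better bound at global minima, or when only training examples are attacked. The next result rules this out.

**Theorem 5.** *Fix $D$, $\eta\in(0,1)$ and one of the cases below. There is $K_0>0$ with the following property. For all $K\in(0,K_0]$ and $\lambda>0$ there are a set $S\subset\mathbb R\times\{1,2\}$, a bias-free ReLU network of depth $D$ with $\kappa\le K$ and exactly one training error, and an example $(x,y)\in S$, such that*
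$$
\ell(f(x+\delta),y)-\ell(f(x),y)\ge(1-\eta)\Lambda\delta\qquad\text{for all }\delta>0 .
$$

*(a) $D\ge3$, $\Lambda=\Lambda_a(K)$, and the network is a global minimum of $F$.*

*(b) $D\ge1$, $\Lambda=\Lambda_b(K)$, and the network is a critical point of $F$. If $D\le2$, it is a global minimum.*

Thus, at flat minima, the largest possible value of $N/D$ has order $\sqrt\kappa/\lambda$ for $D\le2$ and order $\kappa/\lambda$ for $D\ge3$. The construction for (a) distributes the training margins according to a power law. This makes the convexity of the loss almost cancel the concavity of the penalty over a wide range of scales.

## 6 The Optimal Radius without Weight Decay

We now return to the setting of (1), where $\lambda=0$ and $L$ and $r$ are given. Let $Q_0\in(0,1/e)$ be the unique solution of
$$
Q_0\ln(nk)=2\ln\frac1{eQ_0}.
$$
The number $u=Q_0\ln(nk)/2$ satisfies $ue^u=\ln(nk)/(2e)$. Hence $Q_0\sim2\ln\ln(nk)/\ln(nk)$ as $nk\to\infty$.

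**Theorem 6.** *(a) Let $\phi$ be any $L$-Lipschitz map with $\|\phi(x_i)\|\ge r>0$ for all $i$, and let $\mathbf w$ minimize $R_S$ for this $\phi$. Then*
$$
\operatorname{Tr}H\ge\frac{2r^2Q_0(1-Q_0)}{n},
$$
*and for all $x,\xi,y$,*
$$
|\ell(f(\xi),y)-\ell(f(x),y)|\le\frac Lr\sqrt{\frac{n\kappa}{Q_0(1-Q_0)}}\;\|\xi-x\| .
$$

*(b) Fix $K,L,r>0$. For all large even $n$ there is an instance of (a) with input space $[-1,1]$, $k=m=2$, $\|\phi\|\ge r$ everywhere and $\kappa=K$, in which some $(x,y)\in S$ satisfies*
$$
\ell(f(x+\delta),y)-\ell(f(x),y)\ge(1-o(1))\frac Lr\sqrt{\frac{nK\ln n}{2\ln\ln n}}\;\delta\qquad\text{for all }\delta\in(0,\tfrac12].
$$

For two classes and even $n\to\infty$, the largest $\delta$ for which the hypotheses of Walter et al. imply $(\epsilon,\delta,S)$-robustness is therefore
$$
\delta=(1+o(1))\,\frac{\epsilon r}{L}\sqrt{\frac{2\ln\ln n}{n\kappa\ln n}} .
$$
In particular, without weight decay no positive radius depending only on $\epsilon,\kappa,L,r,k,m$ is valid.

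## 7 Discussion & Conclusion

Earlier analyses treat flatness and Lipschitz continuity as two separate requirements for robustness. For homogeneous networks trained to a local minimum with weight decay, the first implies the second, and Theorems 3 and 5 give the optimal conversion. This is consistent with the flat regions that Walter et al. observe around adversarial examples. Our guarantee uses sharpness on the training set together with optimality on that set. Flatness measured at an attacked input comes with no such optimality condition.

**Limitations & Future Work.** Our results describe what flatness implies in the worst case, and we report no experiments. The proof of Theorem 3 passes through the product of layer norms. A certificate that inspects all weights, or that is given a good value of $L$, can therefore be numerically much stronger. When $\kappa\gg\lambda$, the radius is exponentially small in the depth, and Theorem 5 shows that $\kappa$, $\lambda$ and $D$ alone cannot give more. The argument does not cover normalization layers, skip connections or penalized biases. Which layers have to be flat in such networks remains open.

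## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

The gradients $\operatorname{softmax}(z)-e_y$ and $e_c-e_{c'}$ are differences of probability vectors, so their norms are at most $\sqrt2$. Layer $l$ is $\|W_l\|_F$-Lipschitz. The last inequality is AM–GM applied to the numbers $\|W_l\|_F^2$. ∎

### A.2 Proof of Lemma 2

The matrices $P_i$ and $\mathbf w^\top P_i\mathbf w$ are positive semidefinite, so their largest eigenvalues are at most their traces. Therefore
$$
z_i^\top P_iz_i\le\|\phi(x_i)\|^2\operatorname{Tr}(\mathbf w^\top P_i\mathbf w)\le\|\phi(x_i)\|^2\|\mathbf w\|_F^2\operatorname{Tr}P_i .
$$
Averaging gives $\nu\le\kappa_{\rm ex}\le\kappa$.

By induction on $l$, hidden layer $l$ of $\theta_s$ outputs $s^l\phi_l$. With $J(t)=\frac1n\sum_i\ell(tz_i,y_i)$ we thus have $\psi(s)=J(s^D)+\lambda Ns^2/2$. Since $J''(1)=\nu$,
$$
\psi'(1)=DJ'(1)+\lambda N,\qquad \psi''(1)=D^2\nu+D(D-1)J'(1)+\lambda N .
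$$
Eliminating $J'(1)$ gives (3).

For (4), let $c_i$ be the index of a largest logit of example $i$. Then
$$
-J'(1)=\frac1n\sum_i\langle e_{y_i}-\hat y_i,z_i\rangle\le\frac1n\sum_i\langle e_{c_i}-\hat y_i,z_i\rangle .
$$
The $i$-th term on the right equals $\ln\hat y_{ic_i}-\sum_c\hat y_{ic}\ln\hat y_{ic}$, which is at most $\ln k$. Moreover, $\|\hat y_i\|^2\le\hat y_{ic_i}$ gives
$$
\|e_{c_i}-\hat y_i\|^2=1-2\hat y_{ic_i}+\|\hat y_i\|^2\le1-\|\hat y_i\|^2 .
$$
So the $i$-th term is also at most $(1-\|\hat y_i\|^2)^{1/2}\|\mathbf w\|_F\|\phi(x_i)\|$. By Jensen's inequality and (2), the average of these bounds is at most $\sqrt\kappa$. Substituting into $\lambda N=\psi'(1)-DJ'(1)$ proves (4). ∎

### A.3 Proof of Theorem 3

At a local minimum, $\psi'(1)=0$ and $\psi''(1)\ge0$. For $D\ge3$, (3) then gives
$$
\frac ND\le\frac{D\nu}{(D-2)\lambda}.
$$
Lemma 1 and $\nu\le\kappa_{\rm ex}\le\kappa$ prove (a). For the numerical constant, put $p=2/D\le2/3$. The function $(1-p)^{-1/p}$ is increasing in $p$, and $\sqrt2\cdot3^{3/2}<7.4$.

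In case (b) we have $\psi'(1)=0$, so (4) gives $N/D\le\sqrt\kappa/\lambda$. Lemma 1 again applies. ∎

### A.4 Proof of Corollary 4

The preceding proof shows $\sqrt2\prod_l\|W_l\|_F\le\Lambda$. By Lemma 1, the loss and all logit differences are $\Lambda$-Lipschitz in the input. This gives (i), and it reduces (ii) to the case $\delta=0$.

We use three published facts, where the $\varepsilon$'s are independent random signs.

1. Scalar-valued bias-free networks of depth $D$ with element-wise, $1$-Lipschitz, positively homogeneous activations and $\|W_l\|_F\le B_l$ have Rademacher complexity at most $(\sqrt{2D\ln2}+1)\prod_lB_l/\sqrt n$ on the unit ball (Golowich et al., 2018, Theorem 1).
2. If the functions $h_i:\mathbb R^k\to\mathbb R$ are $M$-Lipschitz, then $\mathbb E\sup_f\sum_i\varepsilon_ih_i(f(x_i))\le\sqrt2M\,\mathbb E\sup_f\sum_{i,c}\varepsilon_{ic}f_c(x_i)$ (Maurer, 2016).
3. Consider a function class with values in an interval of length $b$ and Rademacher complexity $\mathfrak R$. With probability at least $1-\alpha$, every expectation exceeds its empirical mean by at most $2\mathfrak R+b\sqrt{\ln(1/\alpha)/(2n)}$ (Mohri et al., 2018, Theorem 3.3).

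Consider the networks with $\prod_l\|W_l\|_F\le B$. By homogeneity, each computes the same function as a network whose layer norms are all at most $B^{1/D}$. By facts 1 and 2, their loss class has $\mathfrak R\le2kB(\sqrt{2D\ln2}+1)/\sqrt n$. Their losses lie within $\sqrt2B$ of $\ln k$.

Apply fact 3 with $B=2^j$ and failure probability $\alpha/((j+1)(j+2))$ for every integer $j\ge0$. These probabilities sum to $\alpha$. For a given network, take the smallest $j$ with $2^j\ge\Lambda$. Then $2^j\le2(\Lambda+1)$ and $j+2=O(\ln(\Lambda+3))$, which gives (ii). ∎

### A.5 Proof of Theorem 5

Put
$$
p=\frac2D,\qquad\sigma(t)=\frac1{1+e^{-t}},\qquad h(t)=\ln(1+e^{-t}),\qquad v(t)=t^2h''(t)=t^2\sigma(t)\sigma(-t).
$$
For $t\ge0$ we have $v(t)\le t^2e^{-t}\le\min\{1,t^2\}$.

**Reduction to one variable.** Given positive numbers $t_1,\dots,t_{n-1},T,c$, set $A=\sqrt2(cp/\lambda)^{1/p}$. Let $S$ consist of the examples $(t_i/A,1)$ and the single example $(T/A,2)$. For $s\in\mathbb R$ define
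$$
R(s)=\frac1n\Big(\sum_{i<n}h(st_i)+h(-sT)\Big),\qquad\Phi(s)=R(s)+c|s|^p .
$$

Every bias-free ReLU network, of any widths, satisfies $f_1(x)-f_2(x)=Asx$ on $x\ge0$ for some $s\in\mathbb R$. Its training loss is then $R(s)$. Lemma 1 gives $A|s|\le\sqrt2(N/D)^{D/2}$, that is, $\lambda N/2\ge c|s|^p$. Hence $F\ge\Phi(s)$.

For $s>0$, equality is attained by the *path network*. It uses one unit per hidden layer, each with incoming weight $\omega=(As/\sqrt2)^{1/D}$, and has last layer $\omega(1,-1)^\top/\sqrt2$. If $s>0$ minimizes $\Phi$, the path network is therefore a global minimum of $F$.

The path network misclassifies only $(T/A,2)$. By (2) and $\omega^{2D}=A^2s^2/2$, its relative sharpness is
$$
\kappa=\frac1n\Big(\sum_{i<n}v(st_i)+v(sT)\Big). \tag{5}
$$
Its loss for label $2$ on $x>0$ is the convex function $\ln(1+e^{Asx})$. Moving from $x=T/A$ to $x+\delta$ thus raises the loss by at least
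$$
\sigma(sT)As\,\delta=\sigma(sT)\sqrt2\Big(\frac{cps^p}{\lambda}\Big)^{D/2}\delta . \tag{6}
$$

**Part (a).** Here $p<1$. Fix $\beta\in(0,p)$, $T>0$ and $\gamma\in(0,1)$.

*Step 1: a continuous power law.* Let $g=h-\ln2$. This function is decreasing, and $-\min\{1,t\}\le g(t)\le0$ for $t\ge0$. Since $\beta<1$, the integral $I=-\int_0^\infty g(u^{-1/\beta})\,du$ is finite and positive. A change of variables gives
$$
\int_0^\infty g(su^{-1/\beta})\,du=-Is^\beta\qquad(s\ge0). \tag{7}
$$
For $s\in[\frac12,2]$, the first two $s$-derivatives of $g(st)$ are bounded in absolute value by a constant times $\min\{1,t\}$. We may therefore differentiate (7) twice at $s=1$, which gives
$$
\int_0^\infty v(u^{-1/\beta})\,du=I\beta(1-\beta). \tag{8}
$$
Let $G(s)=I(\beta s^p/p-s^\beta)$. Its derivative is $I\beta s^{\beta-1}(s^{p-\beta}-1)$. So $G$ decreases strictly on $[0,1]$ and increases strictly on $[1,\infty)$.

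*Step 2: a finite dataset.* For integers $j\ge1$ and $n>j^2$, choose
$$
t_i=(i/j)^{-1/\beta}\quad(i\le j^2),\qquad t_i=n\quad(j^2<i<n),\qquad c=\frac jn\cdot\frac{I\beta}{p}.
$$
Up to an additive constant, $\frac nj\Phi(s)$ equals
$$
G_{j,n}(s)=\frac1j\sum_{i\le j^2}g(st_i)+\frac{n-j^2-1}{j}h(sn)+\frac1jg(-sT)+\frac{I\beta}p|s|^p .
$$
The function $\Phi$ is continuous and coercive, so it has a global minimizer $s_{j,n}$. Once $j^{1/\beta}>T$, we have $R'(0)<0$. Convexity of $R$ then gives $\Phi(s)>\Phi(0)$ for $s<0$, so $s_{j,n}\ge0$.

*Step 3: convergence.* All limits below are for $j\to\infty$ along an arbitrary sequence $n=n_j>j^2$. They are therefore uniform in $n>j^2$.

The first term of $G_{j,n}(s)$ equals $\int_0^jg(st_{\lceil ju\rceil})\,du$. We have $t_{\lceil ju\rceil}\le u^{-1/\beta}$, and $t_{\lceil ju\rceil}\to u^{-1/\beta}$ for each $u>0$. For $s\ge0$, this term is at least $-Is^\beta$ by (7), and the next two terms are nonnegative. Hence $G_{j,n}\ge G$ on $[0,\infty)$.

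At $s=1$, the first term tends to $-I$ by dominated convergence, and the next two tend to $0$. Consequently,
$$
G(s_{j,n})\le G_{j,n}(s_{j,n})\le G_{j,n}(1)\to G(1).
$$
By the monotonicity of $G$ on either side of $1$, it follows that $s_{j,n}\to1$.

Now evaluate (5) at $s=s_{j,n}$:
$$
\frac nj\kappa=\int_0^jv(st_{\lceil ju\rceil})\,du+\frac{n-j^2-1}{j}v(sn)+\frac{v(sT)}j\;\longrightarrow\;I\beta(1-\beta).
$$
Indeed, the last two terms tend to $0$. The integrand is eventually dominated by $\min\{1,4u^{-2/\beta}\}$, so the integral converges to (8).

*Step 4: choice of $n$.* Fix $j$ so large that, for all $n>j^2$,
$$
s_{j,n}\ge\tfrac12,\qquad s_{j,n}^p\ge1-\gamma,\qquad\kappa\le(1+\gamma)\frac jnI\beta(1-\beta).
$$
Take $n=\lceil(1+\gamma)jI\beta(1-\beta)/K\rceil$. For all sufficiently small $K$ we have $j^2<n\le(1+\gamma)^2jI\beta(1-\beta)/K$. Then $\kappa\le K$, and
$$
cp\,s_{j,n}^p=\frac jnI\beta\,s_{j,n}^p\ge\frac{1-\gamma}{(1+\gamma)^2}\cdot\frac K{1-\beta}.
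$$
Since $1/(1-p)=D/(D-2)$, the quantity (6) is at least
$$
\sigma(T/2)\left(\frac{(1-\gamma)(1-p)}{(1+\gamma)^2(1-\beta)}\right)^{D/2}\Lambda_a(K)\,\delta .
$$
The prefactor exceeds $1-\eta$ if, at the outset, $\beta$ is chosen close to $p$, $\gamma$ small and $T$ large. None of these choices depends on $\lambda$.

**Part (b).** Fix $T$, let $K<1/4$, and take $t_i=M:=2\sqrt K$ for all $i<n$. Define $c$ by
$$
cp=-R'(1)=\frac{(n-1)M\sigma(-M)-T\sigma(T)}n,
$$
so that $\Phi'(1)=0$. As $n\to\infty$, we have $cp\to M\sigma(-M)\ge(1-\sqrt K)\sqrt K$, because $\sigma(-M)\ge\frac12-\frac M4$. At $s=1$, (5) tends to $v(M)<M^2/4=K$. For large $n$ we thus have $cp\ge(1-2\sqrt K)\sqrt K>0$ and $\kappa\le K$.

Now (6) is at least $\sigma(T)(1-2\sqrt K)^{D/2}\Lambda_b(K)\delta$. This is at least $(1-\eta)\Lambda_b(K)\delta$ for $T$ large and $K_0$ small.

It remains to check optimality. Use hidden width one. Let $\omega_1,\dots,\omega_{D-1}$ be the hidden weights, and put $\omega_D=(\mathbf w_1-\mathbf w_2)/\sqrt2$ and $\omega_0=(\mathbf w_1+\mathbf w_2)/\sqrt2$. Near the path network,
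$$
F=R\Big(\frac{\sqrt2}{A}\prod_{l=1}^D\omega_l\Big)+\frac\lambda2\sum_{l=0}^D\omega_l^2 .
$$
The derivative in $\omega_0$ vanishes because $\omega_0=0$. The other $D$ partial derivatives are equal by symmetry, and their sum vanishes because $\Phi'(1)=0$. So the path network is a critical point. If $D\le2$, then $p\ge1$ and $\Phi$ is convex, so it is a global minimum. ∎

### A.6 Proof of Theorem 6

**Part (a).** The loss is $\sqrt2L\|\mathbf w\|_F$-Lipschitz in the input, and $\|\mathbf w\|_F^2=\kappa/\operatorname{Tr}H$. It therefore suffices to prove the bound on the trace. Put
$$
r_i=\frac{\|\phi(x_i)\|}{r}\ge1,\qquad q_i=1-\max_c\hat y_{ic},\qquad Q=\sum_iq_i,\qquad\tau=\frac{n\operatorname{Tr}H}{r^2}=\sum_i(1-\|\hat y_i\|^2)r_i^2 .
$$
We must show $\tau\ge2Q_0(1-Q_0)$. This is clear if $\tau\ge\frac12$, so assume $\tau<\frac12$.

From $\|\hat y_i\|^2\le1-q_i$ and $\|\hat y_i\|^2\le(1-q_i)^2+q_i^2$ we obtain
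$$
Q\le\sum_iq_ir_i\le\tau<\tfrac12,\qquad\tau\ge2Q(1-Q). \tag{9}
$$
It is thus enough to prove $Q\ge Q_0$. Since $q_i<\frac12$, every example has a unique predicted class $c_i$.

At the minimum,
$$
\sum_i(\hat y_i-e_{y_i})\phi(x_i)^\top=0 . \tag{10}
$$
Let $a_{ic}=z_{ic_i}-z_{ic}=\ln(\hat y_{ic_i}/\hat y_{ic})$. Taking the inner product of (10) with $\mathbf w$ gives
$$
\sum_ia_{iy_i}=\sum_i\sum_{c\ne c_i}\hat y_{ic}a_{ic}. \tag{11}
$$

*At least two examples are misclassified.* The right side of (11) is positive, so at least one example is misclassified. Suppose that example $1$ is the only one. Then $\|\hat y_1-e_{y_1}\|\ge\sqrt2(1-q_1)$, while $\|\hat y_i-e_{y_i}\|\le\sqrt2q_i$ for $i>1$. The triangle inequality in (10) gives $(1-q_1)r_1\le\sum_{i>1}q_ir_i$. Hence $1\le r_1\le\sum_iq_ir_i$, contradicting (9).

*Comparing the two sides of (11).* Each misclassified example contributes at least $\ln((1-Q)/Q)$ to the left side. The right side is at most $\sum_i\sum_{c\ne c_i}\hat y_{ic}\ln(1/\hat y_{ic})$. This sum involves fewer than $nk$ probabilities of total mass $Q$, so Jensen's inequality bounds it by $Q\ln(nk/Q)$. Therefore
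$$
2\ln\frac1Q\le Q\ln(nk)+Q\ln\frac1Q+2\ln\frac1{1-Q}\le Q\ln(nk)+\frac1e+2\ln2\le Q\ln(nk)+2 .
$$
That is, $Q\ln(nk)\ge2\ln(1/(eQ))$. The left side increases in $Q$ and the right side decreases, so $Q\ge Q_0$.

**Part (b).** Let $T=\ln\ln n$, and choose $M\in(\ln n,\ln n+\ln\ln n)$ with
$$
(n/2-1)M\sigma(-M)=T\sigma(T). \tag{12}
$$
Such an $M$ exists for large $n$ by continuity. The left side is asymptotic to $\frac12\ln n$ at the lower endpoint and is at most $1$ at the upper endpoint.

Let $\phi(x)=(r,Lx)^\top$, and let $\mathbf w$ have rows $(0,A/2)$ and $(0,-A/2)$, with $A>0$ chosen below. The logit difference at $x$ is $t=ALx$. In terms of the pairs $(t,y)$, let $S$ contain

- $n/2-1$ copies each of $(M,1)$ and $(-M,2)$, and
- one copy each of $(T,2)$ and $(-T,1)$.

The residuals $\sigma(t_i)-\mathbf 1[y_i=1]$ sum to zero by symmetry. Their sum weighted by $t_i$ vanishes by (12). So (10) holds, and $\mathbf w$ is a global minimum because $R_S$ is convex in $\mathbf w$.

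Put $E_0=\sum_i\sigma(t_i)\sigma(-t_i)$ and $E_2=\sum_it_i^2\sigma(t_i)\sigma(-t_i)$. By (12) and $\sigma(-T)\le1/\ln n$,
$$
E_0=\frac{2\sigma(M)T\sigma(T)}M+2\sigma(T)\sigma(-T)\sim\frac{2\ln\ln n}{\ln n},\qquad E_2\le M^2E_0=o(n).
$$
Formula (2) gives $n\kappa=A^2r^2E_0+E_2$. We obtain $\kappa=K$ by setting
$$
A=\frac1r\sqrt{\frac{nK-E_2}{E_0}}\sim\frac1r\sqrt{\frac{nK\ln n}{2\ln\ln n}} .
$$
Since $M/(AL)\to0$, all training inputs lie in $[-\frac12,\frac12]$ for large $n$. The loss for label $2$ is the convex function $\ln(1+e^{ALx})$. At the example with $(t,y)=(T,2)$, a step of size $\delta\in(0,\frac12]$ therefore raises the loss by at least $\sigma(T)AL\delta$. As $\sigma(T)\to1$, this is the claimed bound. ∎
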